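# Differentially Private Smart Metering with Shared Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery hides appliance activations from a smart meter by adding noise to the consumption. This noise is energy, so it is conserved, and one finite battery cannot supply it forever without discarding energy or tapping a hidden source. We ask which *networks* of lossless batteries and lines can. Suppose that every set of at least $n$ readings is joined to the rest of the network by a cut of size at least $\phi(n)$. For fixed parameters of approximate differential privacy, we prove that activations of size proportional to $(\sum_k\phi(4^k)^{-2/3})^{-3/2}$ can be hidden forever, provided that meters carry a base load or may run backwards. This bound is optimal in the worst case for every nondecreasing $\phi$ with $\phi(n)\le\phi(1)\sqrt n$. The general mechanism is not explicit. For $N$ connected, mutually trusting households we give an explicit online mechanism that never sells energy, with batteries and lines of a size independent of $N$. It discards energy at rate $2^{-\Theta(N^{2/3})}$, which is optimal up to the constant in the exponent, and it discards nothing if $N=\infty$.

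## 1 Introduction

Smart meters report consumption often enough to reveal which devices are in use. A household that distrusts its meter can install a battery behind it and charge or discharge the battery at random. Backes and Meiser [1] analyze this defense in terms of differential privacy. They observe that recharging gradually exposes the earlier noise. To handle unlimited streams, they assume that some energy is either discarded or taken from an unobserved source.

An isolated household cannot avoid such an assumption. Without it, the meter publishes the running total of the consumption with an error bounded by the capacity, and private counters with bounded error do not exist [2, 12].

Households need not be isolated, however. A battery moves energy to another time, and a private line moves it to another place. This suggests the question of this paper: *which arrangements of batteries and lines can hide an activation forever, and how large may that activation be?*

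### 1.1 Our Contributions

We model capacities, throughputs, lines and discarding uniformly, as edges of an *energy network*. Its *profile* $\phi(n)$ is the smallest cut around $n$ or more readings. Our answer is in terms of

$$\Gamma(\phi)=\Big(\sum_{k\ge0}\phi(4^k)^{-2/3}\Big)^{-3/2}.$$

**A guarantee for all networks.** Every finite or infinite network can hide activations of size $\Omega(\epsilon\,\Gamma(\phi)/\log(2/\delta))$ with $(\epsilon,\delta)$-differential privacy, and all resource bounds hold with probability one (Theorem 2). This is an existence result. It assumes that energy can be sold, or that each meter carries a base load whose size does not depend on the network.

**A matching limit.** For every nondecreasing $\phi$ with $\phi(n)\le\phi(1)\sqrt n$, there is a network with profile at least $\phi$ in which no mechanism hides more than $O(\Gamma(\phi))$ (Theorem 3). For such profiles, convergence of the series is therefore the exact criterion. Cuts that grow like $\log^a n$ always suffice if $a>3/2$, and they can fail if $a=3/2$.

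**An explicit mechanism for neighborhoods.** For $N$ connected households, we give an online mechanism that needs neither selling nor a base load (Theorem 1). Its hardware requirements are independent of $N$ and of the topology. The discarded energy decays like $2^{-\Theta(N^{2/3})}$. For fixed privacy parameters the exponent has the optimal order (Corollary 2).

Theorem 2 also extends the optimal $\log^{3/2}n$ bound for continual counting from the prefixes of a path to all cuts of any connected graph (Corollary 3).

### 1.2 Further Related Work

Zhang et al. [17] discuss the obstacle that a finite capacity poses and respond by relaxing differential privacy. Gómez-Vilardebó and Gündüz [10] consider several users who share an alternative energy source, with mutual information as the privacy measure. We know of no earlier criterion for differential privacy in networks of batteries.

The closest quantitative results concern continual counting, which corresponds to a network that is a single path. The tree mechanism is due to Dwork et al. [8] and Chan et al. [5]. Bairaktari, Dahl and Larsen [2] prove that its error $\log^{3/2}n$ is optimal for fixed privacy parameters, and Harrison and Leeman [12] determine the dependence on $\epsilon$ and $\delta$ as well. Our lower bound uses the range recursion of [2] and the clipped four-ary test of [12]. We add parallel composition and unequal weights for the levels, and these produce the series $\Gamma$. Our explicit mechanism continues the noise cascade of [1] over a quadtree, a standard structure in private data release [7].

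The proof of Theorem 2 borrows three tools from network algorithms: region growing [13], nested random samples [16], and the duality between length and congestion [14]. Its analytic step combines the eigenvalue inequality of Brascamp and Lieb [4] with convex separation. Guo, Fang and Lu [11] use such a combination for the Komlós problem, and our Lemma 4 is a variant of their Lemmas 3.2 and 3.3. Cosine-squared noise appears in [11] too, and Farokhi and Sandberg [9] study bounded noise of minimal Fisher information for privacy.

### 1.3 Outline of the Paper

Section 2 fixes the privacy notion, and Section 3 introduces energy networks. Section 4 treats neighborhoods. Section 5 contains the general guarantee and the matching limit. Section 6 evaluates them on examples, Section 7 discusses the assumptions, and Section 8 concludes. The proofs are in the Appendix.

## 2 Preliminaries

| Symbol | Meaning | Symbol | Meaning |
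|---|---|---|---|
| $M$ | Set of all readings | $c(\partial S)$ | Total rating of the edges leaving $S$ |
| $x$, $F(x)$ | Load and measured load | $\phi_G$ | Profile of the network $G$ |
| $\Delta$ | Size of a hidden activation | $\mathcal Z_G$ | Noise vectors that $G$ can produce |
| $B$ | Unit of noise | $\mathbf 1_v$ | Unit vector of the reading $v$ |

**Fig. 1.** Summary of the notation.

Throughout, $0<\epsilon\le1$, $0<\delta\le\frac12$ and $\Delta>0$. We set

$$m=\lceil17\ln(2/\delta)\rceil,\qquad B=8m\Delta/\epsilon .$$

We write $X\approx X'$ if $\Pr[X\in S]\le e^\epsilon\Pr[X'\in S]+\delta$ holds for all measurable $S$, and also holds with $X$ and $X'$ exchanged. For a vector $z$ we write $z(S)=\sum_{v\in S\cap M}z_v$.

**Definition 1 (Hiding an Activation).** *Let $M$ be a countable set. A probabilistic mechanism $F:[0,\infty)^M\to\mathbb R^M$* hides $\Delta$ *if $F(x)\approx F(x')$ whenever $x$ and $x'$ differ in one coordinate, by at most $\Delta$. Its* noise *is $F(x)-x$.*

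An element of $M$ is one meter in one time slot. For brevity we also call it a *meter*. The adversary sees all of $F(x)$.

## 3 Smart Metering in Energy Networks

### 3.1 Notation

**Definition 2 (Energy Network).** *An* energy network *$G$ is an undirected multigraph on a countable set $V$ and an additional* ground *node $o$. It has edge ratings $0<c_e<\infty$ and a nonempty set $M\subseteq V$ of meters. Nodes in $V$ have finite degree.*

*The set $\mathcal Z_G$ consists of all $z\in\mathbb R^M$ for which some flow with $|f_e|\le c_e$ has net outflow $z_v$ at each $v\in M$ and net outflow $0$ on $V\setminus M$. A mechanism* runs on $G$ *if, for every load, its noise lies in $\mathcal Z_G$ almost surely.*

The set $\mathcal Z_G$ is convex. Each $z\in\mathcal Z_G$ satisfies

$$|z(S)|\le c(\partial S)\qquad\text{for all finite }S\subseteq V.\tag{1}$$

### 3.2 Modeling Batteries and Lines

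A *neighborhood* is a connected, locally finite graph of households. Each household has a meter and a battery, and the edges are private lines. Batteries start half full.

The corresponding network has a meter $(h,t)$ and an unmetered node $(h,t)'$ for every household $h$ and slot $t$.

- A throughput bound $b$ is an edge of rating $b$ between $(h,t)$ and $(h,t)'$.
- A capacity $c$ is an edge of rating $c/2$ between $(h,t)'$ and $(h,t+1)'$. Its flow is the battery level minus $c/2$.
- A line between $h$ and $h'$ is an edge between $(h,t)$ and $(h',t)$ for every $t$.

Energy is conserved everywhere except at the ground. An edge of rating $w$ from a meter to the ground can be realized as in [1], by drawing $w$ in addition and discarding between $0$ and $2w$. A network without ground edges discards nothing.

### 3.3 The Profile of a Network

**Definition 3 (Profile).** *The* profile *of $G$ is*

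$$\phi_G(n)=\inf\{c(\partial S):S\subseteq V\text{ finite},\ |S\cap M|\ge n\}.$$

If $n>|M|$, then $\phi_G(n)=\infty$, and the corresponding term of the series in $\Gamma$ is zero. If the series diverges or $\phi_G(1)=0$, then $\Gamma(\phi_G)=0$.

## 4 Privacy-Aware Smart Metering in a Neighborhood

### 4.1 Differential Privacy and Bounded Noise

We use noise that is bounded from the start, since on an infinite stream even rare violations of a resource bound eventually occur. Our first lemma converts a first-order smoothness bound into differential privacy. It only takes averages, so it preserves every convex constraint.

**Lemma 1.** *Let $\rho$ be a Lipschitz probability density on $\mathbb R^d$ with compact support, and let $a\in\mathbb R^d$ satisfy $\|\partial_a\rho\|_1\le1/B$. Let $\bar Z$ be the mean of $m$ independent samples from $\rho$. Then $\bar Z+sa\approx\bar Z$ for all $|s|\le\Delta$.*

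Suitable densities on boxes are well known.

**Lemma 2.** *Let $\psi(\xi)=\prod_j\sigma_j^{-1/2}\cos(\pi\xi_j/2\sigma_j)$ on $\prod_j[-\sigma_j,\sigma_j]$, and let $\psi=0$ elsewhere. Then $\psi^2$ is a probability density, and*

$$\|\partial_a\psi^2\|_1\le2\|\partial_a\psi\|_2=\pi\Big(\sum_ja_j^2/\sigma_j^2\Big)^{1/2}.$$

### 4.2 The Spreading Mechanism

Each household buys slightly less than it consumes and owes the rest to its battery. Later a small group repays most of its members' debts jointly, then a larger group does the same, and so on. The remaining debt grows from level to level, but the number of batteries that carry it grows faster.

We describe the mechanism for a *street*, that is, a path of $N\le\infty$ households. The proof reduces all neighborhoods to this case. Let

$$K=\lfloor N^{2/3}\rfloor,\qquad n_k=\min(2^k,N),\qquad\sigma_k=13B\,n_k^{1/3}\qquad(0\le k\le K).$$

If $2^k\le N$, we cut the street into *groups* of $2^k$ consecutive households and add any leftover households to the last group. If $2^k>N$, the whole street is one group. A *block* of level $k$ is such a group during a dyadic interval of $2^k$ slots. For $k\ge1$, a block is the disjoint union of at most six blocks of level $k-1$, its *children*.

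**Definition 4 (Spreading Mechanism).** *Carry out the following steps for every block $\beta$, and superpose the resulting energy flows. Here $k$ is the level of $\beta$, $t$ is its last slot, $X_\beta$ is its total load, and $\beta'$ ranges over its children.*

1. *Draw $\xi_\beta$ independently, as the mean of $m$ independent samples from the cosine-squared density on $[0,\sigma_k]$.*
2. *Set $Y_\beta=\max(X_\beta-\xi_\beta,\ \sum_{\beta'}Y_{\beta'})$. Define the* purchase *$p_\beta=Y_\beta-\sum_{\beta'}Y_{\beta'}$ and the* debt *$d_\beta=X_\beta-Y_\beta$.*
3. *If $k=0$, the meter draws $p_\beta$ and the battery releases $d_\beta$ in slot $t$.*
4. *If $k\ge1$, proceed at a constant rate during the slots $t+2^{k-1}+1,\dots,t+2^k$. The group's meters draw $p_\beta$ in equal shares, and its batteries release $d_\beta$ in equal shares. Each $d_{\beta'}$ is returned to the batteries that released it.*
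5. *If $k=K$, proceed at a constant rate during the next $2^K$ slots. The meters draw $\sigma_K$ in equal shares, $d_\beta$ is returned, and the rest is discarded.*

For $N=\infty$, step 5 never occurs.

### 4.3 Obtaining an Overall Privacy Guarantee

**Theorem 1.** *Consider a neighborhood of $N\le\infty$ households in which all capacities, throughputs and line ratings are at least $624B$. There is an online mechanism that hides $\Delta$ on infinite streams, never violates a resource bound, and never produces a negative reading.*

*If $N=\infty$, it discards no energy. Otherwise, with $K=\lfloor N^{2/3}\rfloor$, it discards none during the first $2^K$ slots and a total of at most $13BN^{1/3}2^{-K}$ in each later slot.*

## 5 Privacy-Aware Smart Metering in Arbitrary Networks

A street comes with a natural hierarchy of groups. A general network does not, and a large cut may consist of many weak edges that lead to unrelated places. We therefore construct many hierarchies that respect the ratings *on average*, and then combine them.

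### 5.1 Packing and Combining Cascades

**Definition 5 (Cascade).** *A* cascade *in a finite network assigns to each meter $u$ a parent $u^+\in M\cup\{o\}$, a simple path from $u$ to $u^+$, and an amplitude $\sigma_u>0$. From every meter $v$, the* chain *$v,v^+,v^{++},\dots$ must reach $o$.*

*The* usage *$U_e$ is the sum of $\sigma_u$ over all $u$ whose path contains $e$. The* leakage *is the maximum, over all chains, of the sum of $\sigma_u^{-2}$ over the meters $u$ of the chain.*

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Every finite network with $\Gamma=\Gamma(\phi_G)>0$ admits a finitely supported distribution over cascades of leakage at most $C_1/\Gamma^2$ such that $\mathbb E\,U_e\le c_e$ for every edge $e$.*

Running one random cascade could overload an edge. Running $n$ cascades independently, each at amplitude $1/n$, respects the ratings, but independent noises partly cancel and can lose a factor $\sqrt n$. The next lemma shows that the combined resources can be used with only a constant loss.

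A *test function* for a convex body $P\subset\mathbb R^d$ is a Lipschitz function $\psi$ with $\|\psi\|_2=1$ that vanishes outside $P$.

**Lemma 4.** *Suppose that each of the convex bodies $P_1,\dots,P_n$ has a test function $\psi_j$ with $\|\partial_v\psi_j\|_2^2\le\Lambda$ for all coordinates $v$. Let $t_j\ge0$ and $\sum_jt_j=1$. Then the Minkowski average $\sum_jt_jP_j$ supports a Lipschitz probability density $\rho$ with $\|\partial_v\rho\|_1\le3\sqrt\Lambda$ for all $v$.*

### 5.2 Differential Privacy from the Profile

We can now state our main result.

**Theorem 2.** *There is an absolute constant $A$ with the following property. If an energy network $G$ satisfies $\Gamma(\phi_G)\ge AB$, then there is a random vector $Z\in\mathcal Z_G$, with $|Z_v|\le AB$ for all $v$, such that $F(x)=x+Z$ hides $\Delta$.*

The noise does not depend on the load, so no forecast is needed. If every load is at least $AB$, no reading is negative.

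### 5.3 A Matching Limit

The worst networks describe households that pool their stored energy only occasionally, with larger groups meeting less often.

**Definition 6 (Meeting Network).** *Let $\kappa>0$. Let $g_0=1,g_1,g_2,\dots$ be positive integers with $g_k\mid g_{k+1}$ and $g_k\le4^k$, and put $\kappa_k=\kappa g_k$. For each $k$, cut the households $h=1,2,\dots$ into consecutive $k$-*groups *of size $g_k$.*

*Household $h$ has an infinite path $j_{h,0},v_{h,1},j_{h,1},v_{h,2},\dots$ with edges of rating $\kappa$, its* strand*. The nodes $v_{h,t}$ are the meters, and the nodes $j_{h,t}$ are* junctions*. We identify every $j_{h,0}$ with the ground. For $t\ge1$, we identify $j_{h,t}$ and $j_{h',t}$ whenever, for some $k$, the households share a $k$-group and $4^k\mid t$.*

Here the ground only represents a secret initial charge.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold.*

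1. *Let $G$ be a meeting network and $\gamma=(\sum_{k\ge0}\kappa_k^{-2/3})^{-3/2}$. Then $\Gamma(\phi_G)\ge2^{-3/2}\gamma$. Every mechanism that runs on $G$ and hides $\Delta$ satisfies $\Delta\le C\gamma$.*
2. *Let $\phi:\mathbb N\to(0,\infty)$ be nondecreasing with $\phi(n)\le\phi(1)\sqrt n$. There is a meeting network $G$ with $\phi_G\ge\phi$ on which no mechanism hides any $\Delta>32C\,\Gamma(\phi)$.*

These limits also apply to mechanisms that sell energy and know the entire load in advance. Together with Theorem 2, they give the following criterion.

**Corollary 1.** *Let $\phi$ be as in Theorem 3. Every network with profile at least $\phi$ can hide some $\Delta>0$ if and only if*

$$\sum_{k\ge0}\phi(4^k)^{-2/3}<\infty .$$

For finite neighborhoods, the case of a single strand suffices. This case is the counting lower bound of [2, 12], applied to the sum of all meters.

**Corollary 2.** *Consider $N<\infty$ households with capacities at most $c$, arbitrary lines and throughputs, and no unmetered source. If a mechanism hides $\Delta$ on infinite streams and discards a total of at most $W$ per slot, then*

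$$W\ge Nc\cdot4^{-1-(2CNc/\Delta)^{2/3}}.$$

### 5.4 Interpretation

Suppose that clusters of $4^k$ readings receive noise of amplitude $\sigma_k$. An activation belongs to one cluster per level, so privacy requires $\sum_k\sigma_k^{-2}\lesssim\Delta^{-2}$. Level $k$ occupies a fraction of about $\sigma_k/\phi(4^k)$ of the ratings, and these fractions must sum to at most one. The best choice is $\sigma_k\propto\phi(4^k)^{1/3}$, which gives $\Delta\asymp\Gamma(\phi)$. Theorem 2 shows that the cuts alone make this allocation achievable. Theorem 3 shows that all levels can indeed compete for the same edges.

## 6 Evaluation and Concrete Use Cases

### 6.1 Evaluation

By (1), no network hides more than twice its minimum cut $\phi_G(1)$. For fixed privacy parameters, Theorem 2 comes within a factor $O(\log^{3/2}n)$ of this bound in every network with $n$ meters. After rescaling the ratings, this becomes a statement about data release.

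**Corollary 3.** *Let $G$ be a finite weighted graph with a root $o$, with $n$ further vertices, and with minimum cut $\kappa>0$. There is a mechanism for weights on these $n$ vertices that hides $\Delta$ and whose noise $z$ satisfies, with probability one,*

$$|z(S)|\le AB\,(1+\log_4n)^{3/2}\,\frac{c(\partial S)}{\kappa}\qquad\text{for all }S\not\ni o .$$

The prefixes of a path give continual counting, so the power $3/2$ cannot be improved [2].

### 6.2 Concrete Use Cases

(1) **Lattices.** Take $\mathbb Z^d$ with unit ratings, a meter at every node, and no ground edges. For $d\ge2$ the edge-isoperimetric inequality gives $\phi(n)\ge\sqrt n$, so some $\Delta>0$ can be hidden. For $d=1$ none can, by Lemma 6. Our criterion thus differs from isoperimetric criteria for the transience of random walks [15]: the plane is recurrent, yet it provides privacy.

(2) **Slowly growing cuts.** The profile $(3+\ln n)^a$ guarantees privacy for $a>3/2$. By Corollary 1, it does not for $a=3/2$.

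(3) **Occasional pooling.** Suppose that groups of $g_k=\Theta(k^a)$ households meet every $4^k$ slots. By Theorems 2 and 3, this particular network can hide some activation forever exactly if $a>3/2$.

## 7 Discussion

**Adversary model** The adversary sees all readings and may know all loads except one. It does not see battery levels, flows on private lines, or discarded energy. The households trust one another and share randomness. We do not address collusion with the provider or the settlement of bills between neighbors.

**Privacy guarantees** As in [1], the protected event is one activation in one slot. Our upper and lower bounds match for fixed $\epsilon$ and $\delta$, and in general they differ by a factor $O(\log(2/\delta)/\epsilon)$. The quantity $\Gamma$ is sharp for the worst network with a given profile and for each meeting network. Other networks may do better than their profile predicts.

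**Practical feasibility** We assume lossless batteries and lines, and Theorem 2 provides no efficient sampler. The spreading mechanism is easy to compute. With $100$ households and five-minute readings, it discards nothing for about twenty years. However, we have not optimized its constants, and they are far too large for deployment.

## 8 Conclusions

Whether energy must be discarded for privacy depends on the network through which the noise flows. We have determined how fast the cuts of a network must grow to guarantee privacy on unlimited streams. A finite neighborhood must discard something, but with hardware of constant size the amount falls exponentially in $N^{2/3}$. Sampling the noise of Theorem 2 efficiently, and removing its base load assumption for online mechanisms, remain open.

## A Postponed Details

### A.1 Tools for the Privacy Guarantee

We use two facts about convexity.

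**Separation.** Let $Y\subseteq\mathbb R^d$ be convex, and suppose that for each probability vector $p$ some $y\in Y$ has $\langle p,y\rangle<1$. Then $Y$ meets $(-\infty,1)^d$. Otherwise a hyperplane would separate $Y$ from this open orthant. Its normal would be nonnegative, and after normalization it would violate the assumption.

**Eigenvalue convexity** ([4]; see also [6]). For a convex body $P$, let $\lambda(P)$ be the infimum of $\|\nabla\psi\|_2^2$ over its test functions. This is the first Dirichlet eigenvalue of its interior. For convex bodies $P_0,P_1$ and $0\le t\le1$,

$$\lambda((1-t)P_0+tP_1)\le(1-t)\lambda(P_0)+t\lambda(P_1).$$

Next, consider a finite connected network and write $\phi_j=\phi_G(4^j)$. Give its edges lengths $\ell_e\ge0$ with $\sum_ec_e\ell_e=1$. For a meter $v$, let $r_v(s)$ be the least radius at which the closed shortest-path ball around $v$ contains the ground or at least $s$ meters.

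**Lemma 5.** *For all $k\ge0$,*

$$4^{-k}\sum_{v\in M}r_v(4^k)\le\alpha_k:=8\sum_{j<k}2^{j-k}/\phi_j .$$

### A.2 Tools for the Lower Bound

In a meeting network, a *$k$-block* is the set of meters of one $k$-group during the slots $i4^k+1,\dots,(i+1)4^k$, for some $i\ge0$. A *$k$-strip* is defined in the same way, with a $k$-group and an interval of length $4^{k+1}$. Thus a $k$-strip consists of four consecutive $k$-blocks $\beta_1,\dots,\beta_4$, and a $(k+1)$-block consists of $g_{k+1}/g_k$ parallel $k$-strips.

**Definition 7 (Front).** *The* fronts *of a $0$-block are the empty set and the block itself. A front of a strip is a set $\beta_1\cup\dots\cup\beta_{i-1}\cup S$, where $1\le i\le4$ and $S$ is a front of $\beta_i$. A front of a $(k+1)$-block is a union of one front from each of its $k$-strips.*

If all $g_k$ equal $1$, the fronts are the prefixes.

**Lemma 6.** *There is an absolute constant $C$ with the following property. Let $K\ge1$, and let $F$ hide $\Delta$ on the meters of a $K$-block. Suppose that its noise almost surely satisfies $|z_v|\le2\kappa$ for all meters $v$ and $|z(S)|\le2\kappa_K$ for all fronts $S$ of this block. Then*

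$$\Delta\le C\Big(\sum_{k<K}\kappa_k^{-2/3}\Big)^{-3/2}.$$

## B Postponed Proofs

*Proof (Proof for Lemma 1).* Let $g(y)=\min_{0\le t\le B}\rho(y+ta)$. Then

$$\rho(y)-g(y)\le\int_0^B(\partial_a\rho)_-(y+ta)\,dt .$$

Since $\partial_a\rho$ has integral zero, its negative part has integral at most $1/(2B)$. Hence $\int g\ge\frac12$.

Let $Y$ have density $g/\int g$, and let $U$ be independent and uniform on $[0,1]$. We have $g(z-Bua)\le\rho(z)$ for $u\in[0,1]$, so the density of $Y+BUa$ is at most $2\rho$. Thus $\rho$ is an equal mixture of this law and another one. It follows that, in distribution,

$$m\bar Z=Y'+B\,(U_1+\dots+U_n)\,a,$$

where $n$ is binomial with parameters $m$ and $\frac12$, and the independent uniform variables $U_i$ are independent of $(n,Y')$. Shifting $\bar Z$ by $sa$ amounts to shifting $\Sigma=U_1+\dots+U_n$ by $u=ms/B$, where $|u|\le\epsilon/8$.

Fix $n\ge2$ and let $p_n$ be the density of $\Sigma$. The B-spline recurrences [3] state that, almost everywhere,

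$$p_n'(x)=p_{n-1}(x)-p_{n-1}(x-1),\qquad(n-1)p_n(x)=xp_{n-1}(x)+(n-x)p_{n-1}(x-1).$$

They give $|p_n'|\le8p_n$ on $[n/8,7n/8]$. Therefore $p_n(x)\le e^\epsilon p_n(x\pm u)$ on $[n/4,3n/4]$. By Hoeffding's inequality, $\Sigma$ misses this interval with probability at most $2e^{-n/8}$.

So, given $(n,Y')$, both privacy inequalities hold with additive term $2e^{-n/8}$. For $n\le1$ they hold trivially. Averaging yields the additive term

$$2\Big(\frac{1+e^{-1/8}}2\Big)^m\le2e^{-m/17}\le\delta.\qquad\square$$

*Proof (Proof for Lemma 2).* The $j$-th factor $\psi_j$ satisfies $\int\psi_j^2=1$, $\int\psi_j\psi_j'=0$ and $\int(\psi_j')^2=\pi^2/(4\sigma_j^2)$. This gives the normalization and the equality. The inequality is Cauchy–Schwarz applied to $\partial_a\psi^2=2\psi\,\partial_a\psi$. $\square$

*Proof (Proof for Theorem 1).* We first consider a street. We have $\sum_{k\ge0}2^{-2k/3}<3$, and $KN^{-2/3}\le1$ for finite $N$. Hence $\sum_{k\le K}n_k^{-2/3}\le4$, and

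$$\sum_k\frac{\sigma_k}{n_k}\le52B,\qquad\pi\Big(\sum_k\frac4{\sigma_k^2}\Big)^{1/2}\le\frac{4\pi}{13B}<\frac1B.\tag{2}$$

*Privacy.* The readings are a function of the vector $(X_\beta-\xi_\beta)_\beta$. Changing one load by $s$ shifts this vector by $sa$, where $a$ is the indicator of one block per level. By Lemmas 1 and 2 and by (2), the privacy inequalities hold for all events that depend on finitely many blocks. These events approximate every measurable event under both laws simultaneously, so the inequalities hold in general.

*Energy balance.* Clearly $p_\beta\ge0$, so all readings are nonnegative. Induction on the level gives $Y_\beta\le X_\beta$, and thus $0\le d_\beta\le\xi_\beta\le\sigma_k$. At level $0$ we have $p_\beta+d_\beta=X_\beta$. At higher levels we have $p_\beta+d_\beta=\sum_{\beta'}d_{\beta'}$. Hence steps 3 and 4 conserve energy. No step uses a future load.

*Batteries.* The debt of a level-$k$ block with last slot $t$ is outstanding only at the ends of slots in $[t,t+3\cdot2^k)$. So each battery carries shares of at most three debts of level $k$ at a time, and each share is at most $\sigma_k/n_k$. By (2), its level stays between the initial level and $156B$ below it. This respects both the capacity and the throughput.

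*Lines.* Only step 4 uses lines, and only if $2^k\le N$, since otherwise a block has the same group as its children. It moves at most $6\sigma_{k-1}$ within the group during $2^{k-1}=n_{k-1}$ slots. In each slot, a line serves at most one block per level. By (2), it carries at most $312B$.

*Discarding.* Let $N<\infty$. Since $N^{2/3}\ge\log_2N$, level $K$ has a single group. Step 5 starts after slot $2^K$, handles one block at a time, and discards at most $\sigma_K2^{-K}$ per slot.

*General neighborhoods.* Choose a rooted spanning tree. If it is finite, list the households in depth-first order. The tree paths between consecutive households use each line at most twice, so ratings of $624B$ suffice to simulate the street.

If the tree is infinite, every vertex with an infinite subtree has a child with an infinite subtree. Keep the edge to one such child and delete the edges to the other such children. Each remaining component is a ray with finite trees attached. A depth-first traversal that visits finite branches first turns it into an infinite street. We run these streets independently. $\square$

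*Proof (Proof for Lemma 5).* Let $s=4^{k+1}$. For a meter $v$, let $S_t$ be the closed ball of radius $t$ around $v$. Let $E_v$ be the set of edges with an endpoint at distance less than $r_v(s)/2$ from $v$.

If $r_v(4^k)\le t<r_v(s)/2$, then $S_t$ avoids the ground and hence contains at least $4^k$ meters. An edge $e$ lies in $\partial S_t$ for a set of radii of measure at most $\ell_e$. Therefore

$$\frac{r_v(s)}2-r_v(4^k)\le\frac1{\phi_k}\int_0^{r_v(s)/2}c(\partial S_t)\,dt\le\frac1{\phi_k}\sum_{e\in E_v}c_e\ell_e.\tag{3}$$

If $\phi_k=\infty$, no such $t$ exists, and (3) holds with $1/\phi_k=0$.

Fix a node $u$ and consider the meters $v$ at distance less than $r_v(s)/2$ from $u$. Let $v^*$ maximize $r_v(s)$ among them. All of them are at distance less than $r_{v^*}(s)$ from $v^*$, so there are fewer than $s$. Thus each edge lies in at most $2s$ of the sets $E_v$.

Write $a_k=4^{-k}\sum_vr_v(4^k)$. Summing (3) over $v$ gives $a_{k+1}\le a_k/2+4/\phi_k$. Since $a_0=0$, the claim follows. $\square$

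*Proof (Proof for Lemma 3).* Since $\phi_0>0$, every meter is connected to the ground, and we delete all other components. Define

$$\tau_k=\sum_{i\ge0}4^{i+1}e^{1-4^{i-1}}\alpha_{k+i+1},\qquad T=\sum_{k\ge0}\tau_k^{2/3}.$$

These numbers are positive and depend only on the profile. Using the subadditivity of $x^{2/3}$ twice, we get

$$T=O\Big(\sum_k\alpha_k^{2/3}\Big)=O\Big(\sum_j\phi_j^{-2/3}\Big)=O(\Gamma^{-2/3}),$$

with absolute constants. So $4T^3\le C_1/\Gamma^2$ for an absolute constant $C_1$.

We apply separation to the convex hull of the vectors $(U_e/c_e)_e$ of all cascades with leakage at most $4T^3$. A probability vector $p$ corresponds to the lengths $\ell_e=p_e/c_e$. It therefore suffices to find, for any lengths with $\sum_ec_e\ell_e=1$, one such cascade with $\sum_e\ell_eU_e<1$.

Give each meter an independent random level, which is at least $k$ with probability $4^{-k}$. Let $u^+$ be a node nearest to $u$ among the ground and the meters of higher level. Join $u$ to $u^+$ by a simple shortest path, of length $L_u$. If $u$ has level $k$, set $\sigma_u=\tau_k^{-1/3}/(2T)$. Levels increase strictly along each chain. Hence this is a cascade, and its leakage is at most $\sum_k4T^2\tau_k^{2/3}=4T^3$.

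Condition on $u$ having level $k$. If $L_u>r_u(4^{k+i})$, then the ball of that radius avoids the ground. It thus contains at least $4^{k+i}-1$ other meters, none of which has level above $k$. This has probability at most

$$(1-4^{-k-1})^{4^{k+i}-1}\le e^{1-4^{i-1}}.$$

Moreover, $L_u\le r_u(s)$ for $s>|M|$. Consequently the conditional expectation of $L_u$ is at most $\sum_{i\ge0}e^{1-4^{i-1}}r_u(4^{k+i+1})$.

A meter has level $k$ with probability at most $4^{-k}$. By Lemma 5, the expected total length of the paths that start at level $k$ is therefore at most $\tau_k$. We conclude that

$$\mathbb E\sum_e\ell_eU_e=\mathbb E\sum_u\sigma_uL_u\le\sum_k\frac{\tau_k^{2/3}}{2T}=\frac12,$$

so some outcome has the required property. $\square$

*Proof (Proof for Lemma 4).* Let $P=\sum_jt_jP_j$. Given a probability vector $p$, put $p'_v=0.9p_v+0.1/d>0$. After rescaling the coordinates, the infimum of $\sum_vp'_v\|\partial_v\psi\|_2^2$ over the test functions of a body becomes its first Dirichlet eigenvalue. For each $P_j$, this infimum is at most $\Lambda$. Rescaling commutes with Minkowski averages, so eigenvalue convexity gives the same bound for $P$.

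Choose a test function $\psi$ for $P$ with $\sum_vp'_v\|\partial_v\psi\|_2^2\le1.5\Lambda$. By Cauchy–Schwarz,

$$\sum_vp_v\|\partial_v\psi^2\|_1\le2\Big(\sum_vp_v\|\partial_v\psi\|_2^2\Big)^{1/2}\le2\sqrt{5\Lambda/3}<3\sqrt\Lambda .$$

Let $Y$ be the set of all $y$ for which some Lipschitz probability density $\rho$ supported in $P$ has $\|\partial_v\rho\|_1\le3\sqrt\Lambda\,y_v$ for all $v$. Mixing densities shows that $Y$ is convex. Separation completes the proof. $\square$

*Proof (Proof for Theorem 2).* Let $A_0=5\sqrt{C_1}$ and $A=8A_0$. We proceed in three steps.

*Finite networks.* Let $G$ be finite with $\Gamma=\Gamma(\phi_G)\ge A_0B$. For a cascade from Lemma 3, consider the linear map

$$\xi\mapsto\sum_{u\in M}\xi_u(\mathbf 1_u-\mathbf 1_{u^+}),\qquad\text{where }\mathbf 1_o=0 .$$

In a suitable order of the meters it is triangular with unit diagonal. It maps the box $\prod_u[-\sigma_u,\sigma_u]$ to a convex body $P$. By telescoping, it maps the indicator of the chain of $v$ to $\mathbf 1_v$. Transporting the function of Lemma 2 thus gives a test function for $P$ with

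$$\|\partial_v\psi\|_2^2\le\Lambda:=\frac{\pi^2C_1}{4\Gamma^2}\qquad\text{for all }v .$$

Sending $\xi_u$ along the path of $u$ realizes each point of $P$ by a flow with $|f_e|\le U_e$. Since $\mathbb E\,U_e\le c_e$, the Minkowski average of the bodies $P$ lies in $\mathcal Z_G$. By Lemma 4, $\mathcal Z_G$ supports a density with $\|\partial_v\rho\|_1\le3\sqrt\Lambda\le A_0/\Gamma\le1/B$ for all $v$. Lemma 1 now yields noise that hides $\Delta$, and this noise lies in $\mathcal Z_G$ by convexity.

*Bounding each coordinate.* Now let $G$ be arbitrary with $\Gamma(\phi_G)\ge R:=AB$. Form $G'$ by moving every meter to a new leaf, attached to its old node by an edge of rating $R$. Then $\mathcal Z_{G'}=\mathcal Z_G\cap[-R,R]^M$.

For $k\ge1$, a set with $4^k$ new meters contains at least $4^{k-1}$ of their old nodes or cuts at least $4^{k-1}$ new edges. Hence $\phi_{G'}(4^k)\ge\min(\phi_G(4^{k-1}),4^{k-1}R)$. Also $\phi_{G'}(1)\ge\min(\phi_G(1),R)=R$. It follows that

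$$\sum_k\phi_{G'}(4^k)^{-2/3}\le\Big(2+\sum_{j\ge0}4^{-2j/3}\Big)R^{-2/3}\le4R^{-2/3}.$$

Thus $\Gamma(\phi_{G'})\ge R/8=A_0B$.

*Passing to the limit.* Exhaust the non-ground nodes of $G'$ by increasing finite sets $V_n$, each containing a meter. Let $G_n$ arise by merging all other nodes into the ground and deleting loops. This cannot decrease the profile. The first step gives noise $Z^n$ for $G_n$, which we extend by zeros. Since $[-R,R]^M$ is compact and metrizable, a subsequence converges in distribution to some $Z$.

Let $\mathcal Z_n$ be the set of $z\in[-R,R]^M$ whose restriction to $V_n\cap M$ lies in $\mathcal Z_{G_n}$. These sets are closed and decreasing, so $Z$ lies in all of them almost surely. By compactness of $\prod_e[-c_e,c_e]$, their intersection is $\mathcal Z_{G'}$.

Fix $v$ and $|s|\le\Delta$. For every continuous $h:\mathbb R^M\to[0,1]$ and all large $n$,

$$\mathbb E\,h(Z^n+s\mathbf 1_v)\le e^\epsilon\,\mathbb E\,h(Z^n)+\delta .$$

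This inequality passes to the limit, and so does the reverse one. Such functions $h$ approximate every Borel indicator in $L^1$ of the sum of the two limiting laws. Hence $Z+s\mathbf 1_v\approx Z$. $\square$

*Proof (Proof for Lemma 6).* Put

$$\gamma=\Big(\sum_{k<K}\kappa_k^{-2/3}\Big)^{-3/2},\qquad q_k=(\gamma/\kappa_k)^{2/3}\quad(k<K).$$

The $q_k$ are nonincreasing and sum to $1$. We first fix a vector $z$ that satisfies the assumed bounds. Let $v$ be a uniformly random meter of the $K$-block.

*Ranges accumulate.* For a block or strip $\beta$, let $w_\beta$ and $\operatorname{mid}_\beta$ be the length and the midpoint of the smallest interval that contains $z(S)$ for all fronts $S$ of $\beta$. For a strip $\eta$ with blocks $\beta_1,\dots,\beta_4$, define

$$D_\eta(z)=z(\beta_1)+z(\beta_2)+\operatorname{mid}_{\beta_3}-\operatorname{mid}_{\beta_1}.$$

The interval of $\eta$ contains translates of the intervals of its four blocks. The midpoints of the first and the third translate differ by $D_\eta$. Hence

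$$w_\eta\ge|D_\eta|+\tfrac12(w_{\beta_1}+w_{\beta_3})\qquad\text{and}\qquad w_\eta\ge\tfrac12(w_{\beta_2}+w_{\beta_4}).$$

Averaging gives $w_\eta\ge\frac14\sum_iw_{\beta_i}+\frac12|D_\eta|$.

Let $\bar w_k$ be the average of $w_\beta/\kappa_k$ over all $k$-blocks. Fronts of parallel strips can be chosen independently, so the length for a block is the sum of the lengths for its strips. Thus $\bar w_{k+1}$ is the average of $w_\eta/\kappa_k$ over all $k$-strips.

Let $D_k=D_\eta(z)$ for the $k$-strip $\eta$ that contains $v$. We have shown that $\bar w_{k+1}\ge\bar w_k+\mathbb E_v|D_k|/(2\kappa_k)$. Since $\bar w_K\le4$,

$$\sum_{k<K}\mathbb E_v|D_k|/\kappa_k\le8.\tag{4}$$

*The test.* Let $\chi_k=1$ if $v$ lies in the second block of its $k$-strip, $\chi_k=-1$ if it lies in the fourth, and $\chi_k=0$ otherwise. Adding $\Delta\mathbf 1_v$ to $z$ increases $D_k$ by exactly $\Delta$ if $\chi_k=1$. It leaves $D_k$ unchanged if $\chi_k=-1$.

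Set $\theta=5760$, $\sigma_k=\theta\gamma/\sqrt{q_k}$ and $\mu=\min(\Delta,\sigma_0)$. Let $\operatorname{clip}_k$ be the projection onto $[-2\sigma_k,2\sigma_k]$, and define

$$T_v(z)=\sum_{k<K}q_k\,\chi_k\operatorname{clip}_k(D_k).$$

Clipping is monotone and $\sigma_k\ge\sigma_0$, so

$$T_v(z+\Delta\mathbf 1_v)-T_v(z)\ge\mu\sum_{k:\ \chi_k=1,\ |D_k|\le\sigma_k}q_k.\tag{5}$$

For $v=v_{h,t}$, the sign $\chi_k$ depends only on the $k$-th base-four digit of $t-1$. The value $D_k$ depends only on $h$ and the higher digits. Hence the $\chi_k$ are independent, and the summands of $T_v(z)$ are orthogonal. In particular $\mathbb E_vT_v(z)^2\le2\sum_kq_k^2\sigma_k^2=2\theta^2\gamma^2$. We obtain three estimates.

- By Chebyshev's inequality, $|T_v(z)|\ge\mu/32$ has probability at most $2048\,(q_0+\theta^2\gamma^2/\Delta^2)$.
- The sum of $q_k$ over the levels with $\chi_k=1$ has mean $1/4$ and variance at most $3q_0/16$. It is below $1/8$ with probability at most $12q_0$.
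- By (4) and $q_k/\sigma_k=1/(\theta\kappa_k)$, the sum of $q_k$ over the levels with $|D_k|>\sigma_k$ has mean at most $8/\theta$. It exceeds $1/16$ with probability at most $128/\theta=1/45$.

Together with (5), these estimates show that

$$T_v(z)<\mu/32<T_v(z+\Delta\mathbf 1_v)\tag{6}$$

fails with probability at most $\zeta=\frac1{45}+2060\,q_0+2048\,\theta^2\gamma^2/\Delta^2$.

*Applying privacy.* Let $x$ have independent uniform entries in $\{0,\Delta\}$, let $z=F(x)-x$, and choose $v$ independently of $(x,z)$. Conditioned on either value of $x_v$, (6) fails with probability at most $2\zeta$. Let $x^0$ and $x^1$ be $x$ with $x_v$ set to $0$ and to $\Delta$, respectively. Then

$$\Pr[T_v(F(x^0)-x^0)>\mu/32]\le2\zeta,\qquad\Pr[T_v(F(x^1)-x^0)>\mu/32]\ge1-2\zeta .$$

Averaging the privacy inequality over $(x^0,v)$ gives $1-2\zeta\le2e^\epsilon\zeta+\delta$. Since $\epsilon\le1$ and $\delta\le\frac12$, we get $\zeta>1/15$. So one of the last two terms of $\zeta$ is at least $1/45$.

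If it is the last term, then $\Delta=O(\gamma)$. Otherwise $q_0=\Omega(1)$, and hence $\kappa=\gamma q_0^{-3/2}=O(\gamma)$. In that case we use $\Delta\le4\kappa$, which holds because the possible readings at a meter under the loads $0$ and $\Delta$ must overlap. All constants are absolute. $\square$

*Proof (Proof for Theorem 3).* We first show that every meeting network satisfies

$$\phi_G(16^k)\ge\kappa_k.\tag{7}$$

Let $S$ be finite with $c(\partial S)<\kappa_k$. Then $S$ contains no junction at a time divisible by $4^k$, since at least $g_k$ strands pass through such a junction and each of them must leave $S$. Divide the strands into segments at these times. Every segment that meets $S$ contributes at least $\kappa$ to the cut, so fewer than $g_k$ segments meet $S$. Each has $4^k$ meters. Hence $|S\cap M|<4^kg_k\le16^k$, which proves (7).

*Part 1.* By (7) and monotonicity, $\sum_k\phi_G(4^k)^{-2/3}\le2\sum_k\kappa_k^{-2/3}$. This is the bound on $\Gamma(\phi_G)$.

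Each block or strip spans a subnetwork with one initial and one final junction, and it meets the rest of $G$ only in these two nodes. We claim that each of its fronts is the set of meters of a node set that contains the initial junction, omits the final one, and cuts each strand of the subnetwork exactly once. This is clear for $0$-blocks. For a strip, add all nodes of $\beta_1,\dots,\beta_{i-1}$ to the node set for $\beta_i$. For a larger block, take the union over its strips, which share only their initial and final junctions. The claim follows by induction.

Now take a $K$-block that starts at slot $1$. Its initial junction is the ground. Removing the ground from such a node set cuts each strand at most once more. By (1), every $z\in\mathcal Z_G$ satisfies $|z(S)|\le2\kappa_K$ for all fronts $S$, and also $|z_v|\le2\kappa$. Set all other loads to zero, apply Lemma 6, and let $K\to\infty$.

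*Part 2.* Let $\kappa=4\phi(1)$. Let $g_k$ be the least of the numbers $1,2,4,\dots$ with $\kappa g_k\ge\phi(16^{k+1})$. The growth assumption gives $g_k\le4^k$, so this defines a meeting network. For $16^k\le n<16^{k+1}$, (7) gives $\phi_G(n)\ge\kappa_k\ge\phi(n)$.

Furthermore, $\kappa_0=4\phi(1)$ and $\kappa_k\le4\phi(16^{k+1})$. Therefore

$$\sum_k\phi(4^k)^{-2/3}\le2\sum_k\phi(16^k)^{-2/3}\le4^{5/3}\sum_k\kappa_k^{-2/3}.$$

This means that $\gamma\le32\,\Gamma(\phi)$, and Part 1 applies. $\square$

*Proof (Proof for Corollary 1).* If the series converges, then $\Gamma(\phi_G)\ge\Gamma(\phi)>0$, and Theorem 2 applies for sufficiently small $\Delta$. If it diverges, then $\Gamma(\phi)=0$, and the network of Theorem 3 hides no $\Delta>0$. $\square$

*Proof (Proof for Corollary 2).* Let $K=1+\lfloor(2CNc/\Delta)^{2/3}\rfloor$, and suppose that $4^KW\le Nc$. Place all load at one household and publish, in each slot, the sum of all readings. This mechanism hides $\Delta$.

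A prefix sum of its noise equals the change in stored energy plus the energy discarded so far. During the first $4^K$ slots, it is at most $2Nc$ in absolute value. Lemma 6 with $\kappa=2Nc$ and all $g_k=1$ gives $\Delta\le2CNc/K^{3/2}<\Delta$, a contradiction. Hence $W>Nc\,4^{-K}$. $\square$

*Proof (Proof for Corollary 3).* Take the root as the ground and all other vertices as meters. At most $1+\log_4n$ terms of the series are nonzero, so $\Gamma(\phi_G)\ge\kappa(1+\log_4n)^{-3/2}$. Multiply all ratings by $AB(1+\log_4n)^{3/2}/\kappa$, and apply Theorem 2 and (1). $\square$
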